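# Price Cycles Caused by Nearly Equal Revision Rates: Sharp Limits on Convergence in the Smoothed Hassle vs. Price Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara and Martins proved that pairwise comparison dynamics tolerate strategy-dependent revision rates whose ratio is below a constant $\bar\lambda_\phi(n)$, and asked whether this condition can be weakened. We determine how far it can be weakened in their motivating application, the smoothed hassle vs. price game, in which the price of each of $n$ manufacturers tracks an increasing function of its own demand through a first-order lag. For the Smith protocol and all sufficiently large $n$, we construct a market with one population and affine prices that has a locally attracting limit cycle, although its rates differ by a factor less than $1+15n^{-1/3}$. The exponent is optimal, because a factor of at most $1+0.7n^{-1/3}$ guarantees convergence. With two populations and polynomial prices, we show that $\bar\lambda_\phi(n)$ cannot be increased at all, for any $n\ge3$ and any protocol in their class. Three manufacturers, one population and affine prices also admit a cycle, at a large ratio. We do not claim that the cycles in the last two results attract.

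## I. Introduction

Consider many agents, each of which replaces a component when it fails and may then change manufacturer. An agent's revision rate is the failure rate of its component, so it depends on the agent's current strategy. We show that this dependence can sustain price cycles, even when the failure rates are nearly equal.

### A. Overview Of The Model And Goals

We use the *rate-modified pairwise comparison* (**RM-PC**) protocols and the smoothed *hassle vs. price game* (**HPG**) of Kara and Martins [1]. The latter is a congestion game on parallel links whose costs pass through a first-order lag.

By [1, Theorem 3 and Remark 3], the equilibria set is globally asymptotically stable if, in each population, the ratio of the largest rate to the smallest is below $\bar\lambda_\phi(n)$. The proof uses $\delta$-passivity. Future Direction 2 of [1] asks whether the condition can be weakened, and whether any RM-PC protocol fails to be $\delta$-passive.

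### B. Existing Work

For equal rates, convergence in contractive games is due to Smith [2] and Hofbauer and Sandholm [3]. Passivity extends it to smoothed payoffs [4]–[7], provided that the protocol is $\delta$-passive. No such proviso is needed for memoryless potential games [8], or for counterclockwise dissipative payoff mechanisms [9], [10]. In particular, without the lag, the HPG converges for all rates.

The converse results closest to ours are of two kinds. Park, Shamma and Martins [11, Proposition V.2] show that $\delta$-passivity with a strict storage function is equivalent to the existence of energy functions of a prescribed form. This does not decide whether convergence fails without it. Mabrok and Shamma [12] and Abdelraouf, Gupta and Shamma [13] treat higher-order dynamics whose linearization is not passive, and construct contractive payoff mechanisms that destabilize them. We know of no published example of nonconvergence for an RM-PC protocol in a smoothed congestion game.

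### C. Motivation And Objectives

Loss of passivity suggests that some payoff mechanism causes instability, but that mechanism might be artificial. The smoothed HPG leaves little freedom. Its stationary game has a concave weighted potential, each price depends on a single demand, and all prices share one time constant. One could therefore hope for a much weaker rate condition in this model, or one independent of $n$. Our objective is to rule out both.

### D. Preview Of The Main Contributions

1. For the Smith protocol, the tolerable ratio is $1+\Theta(n^{-1/3})$, even with one population and affine prices. At a ratio of this order there can be a robust, locally attracting cycle (Theorem 1 and Proposition 2).
2. With two populations and polynomial prices, $\bar\lambda_\phi(n)$ is the exact threshold for every $n\ge3$ (Theorem 2 and Corollary 1).
3. A cycle can occur with one population, affine prices and three manufacturers, at ratio $10^4$ (Theorem 3).

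The view of lagged route choice as a damped oscillator appears in Xiao, Yang and Ye [14]. Averaging and energy balance are classical tools for finding periodic orbits [15, Ch. 4]. Our contribution is to construct oscillators into which unequal revision rates feed energy.

## II. Framework Description And Problem Formulation

We write $[s]_\pm=\max\{\pm s,0\}$. The vector of ones is $\mathbf 1$, the unit vectors are $e_k$, the simplex in $\mathbb R^n$ is $\mathbb X$, and $\circ$ is the entrywise product.

### A. The Smoothed HPG

Superscripts on $x,p,\alpha,\beta,\lambda,\phi$ and on calligraphic letters index populations. Population $r$ has state $x^r\in\mathbb X$, weight $\alpha^r>0$, replacement cost $\beta^r>0$ and rates $\lambda_i^r>0$. It evolves by $\dot x^r=\mathcal V^r(x^r,p^r)$ where, omitting $r$,

$$
\mathcal V_i(x,p)=\sum_j\lambda_jx_j\phi_i(p_i-p_j)-\lambda_ix_i\sum_j\phi_j(p_j-p_i).\tag{1}
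$$

Each $\phi_j$ is Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The **RM-Smith** protocol has $\phi_j=[\,\cdot\,]_+$. Given a lag $a>0$, the payoffs $p^r$, prices $q$ and demands $D$ satisfy

$$
p_i^r=-\beta^r\lambda_i^r-q_i,\qquad a\dot q_i=-q_i+\mathcal C_i(D_i),\qquad D=\sum_r\alpha^rx^r.\tag{2}
$$

In [1], the right side of (1) is divided by a normalizing constant. Multiplying $\lambda^r$ by that constant and dividing $\beta^r$ by it recovers that convention, without changing trajectories or ratios of rates.

**Assumption 1.**

a) $\lambda_1^r>\dots>\lambda_n^r$ for each $r$.

b) Each $\mathcal C_i:[0,\infty)\to(0,\infty)$ is $C^1$ and unbounded, with $\mathcal C_i'>0$. Moreover, $\mathcal C_1<\dots<\mathcal C_n$ on $[0,\bar D]$, where $\bar D=\sum_r\alpha^r$.

As in [1], the more reliable components thus cost more.

**Definition 1.** A *market* is a system (1)–(2) satisfying Assumption 1. It is *convergent* if every solution approaches the equilibria set. A *cycle* is a periodic solution with nonconstant demand. The rate ratio of population $r$ is $\lambda_R^r=\max_{i,j}\lambda_i^r/\lambda_j^r$.

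A market with a cycle is not convergent.

**Remark 1 (Prescribing the payoff dynamics).** Let $c_1,\dots,c_n$ be unbounded $C^1$ functions on $[0,\infty)$ with positive derivatives. Set $\mathcal C_i=c_i-\beta^1\lambda_i^1+L$. Then $p:=p^1+L\mathbf 1$ satisfies

$$
a\dot p_i=-p_i-c_i(D_i),\tag{3}
$$

and (1) is unaffected by this shift. Assumption 1.b holds if $L$ is large and the gaps $\beta^1(\lambda_i^1-\lambda_{i+1}^1)$ exceed $2\max_j\max_{[0,\bar D]}|c_j|$. Hence, for one population with distinct rates, every such system (1), (3) is a market after relabeling.

### B. The Storage Function And The Rate Condition

For one population, define as in [1]

$$
\gamma_i(p)=\sum_j\int_0^{p_j-p_i}\phi_j(s)\,ds,\qquad \mathcal S(x,p)=\sum_i\lambda_ix_i\gamma_i(p).
$$

Since $\nabla_p\mathcal S=\mathcal V$, solutions satisfy

$$
\dot{\mathcal S}=\dot p^T\dot x+\mathcal P(x,p),\qquad 
\mathcal P(x,p):=\sum_{k,i}\lambda_kx_k\phi_i(p_i-p_k)\big(\lambda_i\gamma_i(p)-\lambda_k\gamma_k(p)\big).\tag{4}
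$$

The constant of [1, Theorem 1] is

$$
\bar\lambda_\phi(n)=\min_k\inf_p\frac{\gamma_k(p)\sum_i\phi_i(p_i-p_k)}{\sum_i\phi_i(p_i-p_k)\gamma_i(p)},\tag{5}
$$

where the infimum is over those $p$ with nonzero denominator. Comparing (4) and (5), we see that $\lambda_R\le\bar\lambda_\phi(n)$ implies

$$
\mathcal P(x,p)\le0,\qquad x\in\mathbb X,\ p\in\mathbb R^n.\tag{6}
$$

**Proposition 1.** A market is convergent if every population satisfies (6).

This is essentially known [1], [7]. Appendix A gives the short proof, which includes the boundary case $\lambda_R=\bar\lambda_\phi(n)$.

### C. Problem Formulation

We address two questions.

i) How large a ratio guarantees convergence when there is one RM-Smith population and the prices are affine?

ii) Can (6) or $\bar\lambda_\phi(n)$ be relaxed over the class of all markets?

## III. Main Results

### A. One Population With Affine Prices

**Theorem 1.** There is $n_0$ such that, for every $n\ge n_0$, some market with $n$ manufacturers, one RM-Smith population, affine $\mathcal C_i$ and

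$$
\lambda_R<1+15\,n^{-1/3}
$$

has a locally orbitally asymptotically stable cycle. Such a cycle persists under small changes of the rates, the price coefficients and the lag.

The market is given in §IV-A and the proof in Appendix C. Convergence thus fails for an open set of initial conditions and an open set of these parameters. The next proposition, proved in Appendix A, shows that the exponent is optimal. For comparison, the analytic lower bound in [1, Proposition 1] is $1+1/(n-2)$.

**Proposition 2.** For $n\ge3$, we have $\bar\lambda_{\text{RM-Smith}}(n)>1+0.7\,n^{-1/3}$. Consequently, every RM-Smith market with all $\lambda_R^r\le1+0.7\,n^{-1/3}$ is convergent.

**Remark 2 (Scope).** We have not estimated $n_0$ or optimized the constants. In our example, the lag is of order $n^{2/3}$ periods of the cycle, and the market shares oscillate by a relative amount $O(n^{-1/3})$.

### B. The Exact Threshold

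**Theorem 2.** Let $n\ge3$, and let population 2 have any RM-PC protocol and any rates $\lambda_1^2>\dots>\lambda_n^2>0$ for which (6) fails. For every $R>1$, there is a two-population market with a cycle in which population 2 has this protocol and these rates, population 1 is RM-Smith with $\lambda_R^1<R$, and the $\mathcal C_i$ are polynomials.

The proof is in Appendix D. When $R$ is close to one, population 1 satisfies the condition of [1]. Hence a single population violating (6), by any margin, is enough to lose the guarantee.

**Corollary 1.** Let $n\ge3$ and $R>1$. All RM-Smith markets with $n$ manufacturers and rate ratios at most $R$ are convergent if and only if $R\le\bar\lambda_{\text{RM-Smith}}(n)$. For any $\phi$ and any $R>\bar\lambda_\phi(n)$, Theorem 2 applies, after relabeling the manufacturers, to some rates with ratio at most $R$.

*Proof.* Sufficiency is Proposition 1. If $R>\bar\lambda_\phi(n)$, choose $k$ and $p$ for which the quotient in (5) is below $R$. The rates $\lambda_k=1$ and $\lambda_i=R$ for $i\ne k$ give $\mathcal P(e_k,p)>0$. Lower the latter rates slightly to make them distinct, relabel, and apply Theorem 2. ∎

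**Example 1.** The numerical example in [1] has two populations and three manufacturers, and [1] computes $\bar\lambda_{\text{RM-Smith}}(3)\approx9.44$. The rates $(9.5,2,1)$ give $\mathcal P(e_3,(1,4,0))=1/4$. Therefore some market of that size with these rates has a cycle.

### C. Three Manufacturers

Condition (6) always holds when $n=2$, so the following example has the fewest possible manufacturers. It is proved in Appendix D.

**Theorem 3.** Some market with three manufacturers, one RM-Smith population, affine $\mathcal C_i$ and $\lambda_R=10^4$ has a cycle.

## IV. Construction Of The Markets

The notation of each subsection below is local to it and to its proofs.

### A. The Market For Theorem 1

Let $N$ be even and put $\sigma=N^{-1/6}$. Take a manufacturer labeled $0$ and two groups $I_+$ and $I_-$ of $N/2$ manufacturers each. A subscript $\pm$ denotes a value common to $I_\pm$. Set

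$$
\kappa=\frac{32}{3\pi},\qquad d=\frac{21}5-\frac{12}\pi>0,\qquad \bar K=4+\kappa\sigma^2,
$$

and choose the following data.

| | rate $\lambda_i$ | reference demand $D_i^*$ | slope $K_i$ |
|---|---|---|---|
| $i=0$ | $\sigma^4$ | $1/\lambda_0$ | $1-\bar K\sigma^6$ |
| $i\in I_\pm$ | $\sigma^4(1\pm7\sigma^2)$ | $1/(N\lambda_\pm)$ | $\bar K\pm5/2$ |

Let $\alpha=\sum_iD_i^*$, $a=1/(d\sigma^4)$ and $c_i(D_i)=aK_i(D_i-D_i^*)$. Then (1) and (3) become

$$
\begin{aligned}
\dot D_i&=\sum_j\lambda_jD_j[p_i-p_j]_+-\lambda_iD_i\sum_j[p_j-p_i]_+,\\
\dot p_i&=-K_i(D_i-D_i^*)-d\sigma^4p_i.
\end{aligned}\tag{7}
$$

At the end of the proof, we break the ties among the rates and treat even $n$.

Informally, the payoff of manufacturer $0$ repeatedly rises above the others and falls back. The slopes are tuned so that this motion resonates with an exchange of agents between the groups. Agents move to the faster group $I_+$ when manufacturer $0$ is far ahead, and return when it is not. By (4), the first move adds more to $\mathcal S$ than the second removes. The exchange saturates at large amplitudes, which stabilizes the cycle.

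### B. A Slow Population As An Oscillator

For Theorems 2 and 3, we use a heavy, slowly revising population as a nearly lossless oscillator. For $w\in\mathbb R^n$, put

$$
S_w(p)=\tfrac12\sum_{i,j}w_i[p_j-p_i]_+^2 .
$$

The RM-Smith vector field is $\nabla S_{\lambda\circ x}(p)$.

**Definition 2.** A *mode* consists of a positive vector $w$, a vector $\hat p$ with distinct entries and a number $\theta>0$ such that $\hat v:=\nabla S_w(\hat p)$ satisfies

$$
\nabla S_w(-\hat p)=-\theta\hat v,\qquad \hat v_i>0\ \text{ for all } i\ne i_0,\tag{8}
$$

where $i_0$ indexes the smallest entry of $\hat p$.

Since $\mathbf 1^T\hat v=0$, we have $\hat v_{i_0}<0$. Take an odd polynomial $g$ with $g'>0$, and a number $\mu$ strictly between the two smallest entries of $\hat p$. The polynomials

$$
G_i(\zeta_i)=(\hat p_i-\mu)\,g(\zeta_i/\hat v_i)
$$

then have positive derivatives.

Given $\varepsilon>0$, $d>0$ and a positive vector $\ell$, we make the following choices.

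- Population 1 is RM-Smith, with rates $\varepsilon\ell$ and weight $\alpha^1=\sum_iw_i/(\varepsilon\ell_i)$. Write $\alpha^1x_i^1=w_i/(\varepsilon\ell_i)+z_i$.
- Population 2 has weight $\varepsilon$ and state $\xi$. Modulo $\mathbf 1$, its payoff is $b+p$, where $b=\beta^1\lambda^1-\beta^2\lambda^2$.
- In (3), $a=1/(\varepsilon d)$ and $c_i(D_i)=aG_i(D_i-D_i^*)$, where $D_i^*=w_i/(\varepsilon\ell_i)+\varepsilon/n$.

With $\zeta=D-D^*=z+\varepsilon(\xi-\mathbf 1/n)$, the closed loop is

$$
\begin{aligned}
\dot\zeta&=\nabla S_w(p)+\varepsilon\big(\nabla S_{\ell\circ z}(p)+\dot\xi\big),\\
\dot p&=-G(\zeta)-\varepsilon d\,p,\\
\dot\xi&=\mathcal V^2(\xi,b+p).
\end{aligned}\tag{9}
$$

At $\varepsilon=0$, the first two equations are solved by $\zeta=s\hat v$ and $p=y\hat p$ modulo $\mathbf 1$, where

$$
\dot s=[y]_+-\theta[y]_-,\qquad \dot y=-g(s).\tag{10}
$$

System (10) conserves $\frac12([y]_+^2+\theta[y]_-^2)+\int_0^sg$, so all its nonzero solutions are periodic.

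**Lemma 1.** Fix a mode, $g$, $b$, a positive vector $\bar\ell$ and a nonzero solution of (10) with least period $T$. Suppose that

$$
\mathcal W:=\Big(S_{\bar\ell\circ\hat v}(\hat p)-\tfrac1\theta S_{\bar\ell\circ\hat v}(-\hat p)\Big)\int_0^T[y]_+^3\,dt+\int_0^T\mathcal P^2(\xi,b+y\hat p)\,dt>0\tag{11}
$$

for every $T$-periodic solution $\xi$ in $\mathbb X$ of $\dot\xi=\mathcal V^2(\xi,b+y\hat p)$. Then $\mu$ and $d_0>0$ can be chosen so that, for all $(\varepsilon,\ell)$ near $(0,\bar\ell)$ with $\varepsilon>0$, system (9) has a cycle for some $d\ge d_0$. The same holds for population 1 alone, with all contributions of population 2 deleted.

The proof is in Appendix D.

## V. Conclusions And Future Directions

The constant in the rate condition of [1] cannot be increased, even in the application for which it was introduced. For the Smith protocol, restricting to one population and affine prices can enlarge the margin $\bar\lambda_{\text{RM-Smith}}(n)-1$ by at most a constant factor when $n$ is large.

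**Future Direction 1:** Determine the exact one-population threshold for RM-Smith. With affine prices and $n=3$, it lies between $\bar\lambda_{\text{RM-Smith}}(3)$ and $10^4$.

**Future Direction 2:** Determine whether the cycles of Theorem 2 can always be made attracting.

## Appendix

### A. Proofs Of Propositions 1 And 2

*1) Proof of Proposition 1.* Let

$$
\Phi=\sum_r\alpha^r\beta^r(\lambda^r)^Tx^r+\sum_i\int_0^{D_i}\mathcal C_i .
$$

By (2), $\dot\Phi=-\sum_r\alpha^r(p^r+a\dot p^r)^T\dot x^r$. Hence (4) and (6) give

$$
\frac d{dt}\Big(\Phi+a\sum_r\alpha^r\mathcal S^r\Big)\le-\sum_r\alpha^r(p^r)^T\dot x^r .
$$

In each population, $p^T\dot x=\sum_{i,j}\lambda_ix_i(p_j-p_i)\phi_j(p_j-p_i)$ is nonnegative, and it vanishes only if $\dot x=0$. Solutions are bounded, so LaSalle's principle shows that $x$ is constant along each complete trajectory in a limit set. For constant $x$, the only solution $q$ of (2) that is bounded on $\mathbb R$ is $\mathcal C(D)$. Thus limit sets consist of equilibria. ∎

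*2) Proof of Proposition 2.* Let $t_1\ge\dots\ge t_M$ be the positive numbers among the $p_i-p_k$. The quotient in (5) is $U/V$, where

$$
U=\Big(\sum_jt_j\Big)\Big(\sum_jt_j^2\Big),\qquad V=\sum_{i<j}t_j(t_i-t_j)^2 .
$$

Expanding gives

$$
U-V=\sum_jt_j^3+\sum_{i<j}(3t_it_j^2-t_j^3)\ge\sum_j(2j-1)t_j^3=:B .
$$

We have $\sum_{j\le M}(2j-1)^{-1/2}\le\sqrt{2n}$ and $\sum_j(2j-1)^{-2}\le\pi^2/8$. Hölder's inequality therefore yields

$$
\sum_jt_j\le B^{1/3}(2n)^{1/3},\qquad \sum_jt_j^2\le B^{2/3}(\pi^2/8)^{1/3}.
$$

Thus $U/V\ge1+B/U\ge1+(4/\pi^2)^{1/3}n^{-1/3}$, and $(4/\pi^2)^{1/3}>0.7$. ∎

### B. Differentiability Of Return Maps

The Smith vector field has kinks, so we record the regularity that we use. A map $f$ is *strictly differentiable* at a point if $f(X)-f(X')=Df\,(X-X')+o(|X-X'|)$ as both $X$ and $X'$ tend to that point. A map with this property throughout an open set is $C^1$. The implicit function theorem holds for strictly differentiable maps [16, Ch. 1].

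**Lemma 2.** Let $f$ be locally Lipschitz, and let $X^0$ solve $\dot X=f(X)$ on $[0,T]$. Suppose that $f$ is strictly differentiable at $X^0(t)$ for almost every $t$. Then the flow is strictly differentiable at $(X^0(0),T)$, and its derivative in the initial state is given by the variational equation. If $X^0$ crosses a smooth hypersurface transversally at time $T$, the corresponding hitting time and hitting point are strictly differentiable at $X^0(0)$.

*Proof.* The difference $\Delta$ of two solutions within distance $\epsilon$ of $X^0$ satisfies

$$
|\dot\Delta-Df(X^0(t))\Delta|\le\omega_\epsilon(t)|\Delta|,
$$

where $\omega_\epsilon$ is uniformly bounded and tends to zero almost everywhere as $\epsilon\to0$. Gronwall's inequality and dominated convergence give strict differentiability in the initial state. Continuity of $f$ extends this jointly to time. The implicit function theorem gives the last claim. ∎

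Parameters and running integrals are covered by adjoining them to the state.

### C. Proof Of Theorem 1

Steps i–iv produce a stable cycle among the states that are symmetric within each group. Step v treats the remaining directions. Step vi treats even $n$ and breaks the ties.

**Step i (Symmetric states).** The symmetric states form an invariant set of (7). We parametrize it by

$$
D_0=D_0^*+s,\quad D_\pm=D_\pm^*\pm\sigma^4z-\sigma^6s,\quad p_0=\bar p+v,\quad p_\pm=\bar p\pm\sigma^4u .
$$

Define

$$
W_0:=\lambda_0D_0=1+\sigma^4s,\qquad W_\pm:=N\lambda_\pm D_\pm=1\pm\sigma^2z+\sigma^4(7z-s)\mp7\sigma^6s .
$$

All demands are positive when $s,z$ are bounded and $\sigma$ is small. The net flow from $I_\pm$ to manufacturer $0$ is

$$
f_\pm=\tfrac12W_\pm[v\mp\sigma^4u]_+-\tfrac12\sigma^{-6}W_0[v\mp\sigma^4u]_- ,
$$

and the net flow from $I_-$ to $I_+$ is $\frac12\sigma^{-2}(W_-[u]_+-W_+[u]_-)$. Thus (7) gives exactly

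$$
\begin{aligned}
\dot s&=f_++f_-, &\dot v&=-s+\sigma^4(\tfrac52z-d\,v),\\
\dot z&=W_-[u]_+-W_+[u]_--\sigma^2(f_+-f_-),\quad &\dot u&=-\bar Kz+\tfrac52\sigma^2s-d\sigma^4u .
\end{aligned}\tag{12}
$$

The remaining variable satisfies $\dot{\bar p}=-d\sigma^4\bar p-\frac52\sigma^4z+\bar K\sigma^6s$. Each periodic solution of (12) therefore has a unique periodic $\bar p$, which contributes a Floquet multiplier in $(0,1)$.

We now regard $\sigma$ as a real parameter. On the section $\{v=\sigma^3,\ s<0\}$, we use coordinates $A>0$ and $Y\in\mathbb C$ given by

$$
s=-A,\qquad u+2\mathrm iz=-Y .
$$

Put $A_*=3$ and $Y_*=(12-9\mathrm i)/5$. Call a function of $(A,Y,\sigma)$ *regular* if it is $C^1$ near $(A_*,Y_*,0)$.

A return to the section has a long phase, with $v\ge\sigma^3$, and a short phase, with $v\le\sigma^3$. In Steps ii and iii, $O(\sigma^j)$ means $\sigma^j$ times a polynomial in $\sigma$, the state variables, and the positive and negative parts that occur.

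In each phase, the equations below extend through $\sigma=0$, and the limiting solution crosses the kinks and the terminal section transversally. By Lemma 2, the terminal state is regular. So is the integral over the phase of any smooth function of time, $\sigma$, the state and those positive and negative parts.

**Step ii (The long phase).** Here $v>\sigma^4|u|$, so (12) becomes

$$
\begin{aligned}
\dot s&=v+\sigma^4(7z-s)v+O(\sigma^6),\qquad \dot v=-s+\sigma^4(\tfrac52z-d\,v),\\
\tfrac d{dt}(u+2\mathrm iz)&=2\mathrm i(u+2\mathrm iz)+\sigma^2\big(\tfrac52s-\kappa z-2\mathrm iz|u|\big)+O(\sigma^4).
\end{aligned}
$$

Start at $t=-\pi/2$. At $\sigma=0$, the solution on $[-\pi/2,\pi/2]$ is

$$
s=A\sin t,\qquad v=A\cos t,\qquad u+2\mathrm iz=Ye^{2\mathrm it}.\tag{13}
$$

Write the terminal state as $s=A_1$ and $u+2\mathrm iz=-Y_1$.

The argument of $v+\mathrm is$ has derivative $1+O(\sigma^4)/(s^2+v^2)$. It increases by $\pi-\arctan(\sigma^3/A)-\arctan(\sigma^3/A_1)$. Hence the duration of the phase is $\pi$ plus $\sigma^3$ times a regular function.

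Integrating the derivatives of $s^2+v^2$ and $e^{-2\mathrm it}(u+2\mathrm iz)$ now shows that $(A_1-A)/\sigma^4$ and $(Y_1-Y)/\sigma^2$ are regular. Their values at $\sigma=0$ are, respectively,

$$
\frac1A\int\big((7z-s)sv+\tfrac52zv-d\,v^2\big)dt,\qquad \int e^{-2\mathrm it}\big(\tfrac52s-\kappa z-2\mathrm iz|u|\big)dt,
$$

evaluated along (13). There $z=\frac12(\operatorname{Re}Y\sin2t+\operatorname{Im}Y\cos2t)$, and direct integration gives

$$
\int zsv=\tfrac\pi8A^2\operatorname{Re}Y,\quad \int s^2v=\tfrac23A^3,\quad \int zv=\tfrac13A\operatorname{Im}Y,\quad \int v^2=\tfrac\pi2A^2,
$$

$$
\int e^{-2\mathrm it}s=-\tfrac{4\mathrm i}3A,\qquad \int e^{-2\mathrm it}z=-\tfrac{\pi\mathrm i}4Y,\qquad \int e^{-2\mathrm it}z|u|=-\tfrac{\mathrm i}3|Y|Y .
$$

The two values are therefore

$$
\tfrac{7\pi}8A\operatorname{Re}Y-\tfrac23A^2+\tfrac56\operatorname{Im}Y-\tfrac{\pi d}2A,\qquad \tfrac23\big((4\mathrm i-|Y|)Y-5\mathrm iA\big).\tag{14}
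$$

**Step iii (The short phase).** Put $v=\sigma^3V$, let a prime denote $\sigma^3\,d/dt$, and set $b_\pm=[V\mp\sigma u]_-$. Then

$$
\begin{aligned}
s'&=-\tfrac12W_0(b_++b_-)+O(\sigma^6),\quad & V'&=-s+\tfrac52\sigma^4z+O(\sigma^7),\\
z'&=\tfrac12\sigma^2W_0(b_+-b_-)+O(\sigma^3), & u'&=O(\sigma^3).
\end{aligned}
$$

At $\sigma=0$, we have $s'=-[V]_-$ and $V'=-s$, while $z$ and $u\ne0$ are constant. The solution from $(V,s)=(1,A)$ descends to $V=0$, makes half a harmonic oscillation, and reaches $(1,-A)$. All these crossings are transversal.

Write the terminal state as $s=-A_2$ and $u+2\mathrm iz=-Y_2$. The function $(Y_2-Y_1)/\sigma^2$ is regular. It vanishes at $\sigma=0$, because $b_+=b_-$ there.

To find $A_2$, consider

$$
\mathcal E=\tfrac12s^2-\sigma^4\big(\tfrac52zs+\tfrac13s^3\big)+\tfrac14(b_+^2+b_-^2).
$$

In its derivative, the terms $\pm\frac12(b_++b_-)(s-\frac52\sigma^4z)$ cancel, leaving

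$$
\mathcal E'=\tfrac12\sigma(b_+-b_-)u'+O(\sigma^6).
$$

The increment of $\mathcal E$ is thus $\sigma^4$ times a regular function that vanishes at $\sigma=0$. Also, $b_\pm=0$ at both ends of the phase. It follows that $(A_2-A_1)/\sigma^4$ is regular, and that its value at $\sigma=0$ is

$$
-5z-\tfrac23A^2=\tfrac52\operatorname{Im}Y-\tfrac23A^2.\tag{15}
$$

**Step iv (A stable fixed point).** By (14) and (15), the return map is

$$
(A,Y)\mapsto(A+\sigma^4\mathcal A,\ Y+\sigma^2\mathcal Y),
$$

where $\mathcal A$ and $\mathcal Y$ are regular and, at $\sigma=0$,

$$
\mathcal A=\tfrac{7\pi}8A\operatorname{Re}Y-\tfrac43A^2+\tfrac{10}3\operatorname{Im}Y-\tfrac{\pi d}2A,\qquad 
\mathcal Y=\tfrac23\big((4\mathrm i-|Y|)Y-5\mathrm iA\big).
$$

The zeros of $\mathcal Y$ are parametrized by $y=|Y|$ as

$$
A=\tfrac15y\sqrt{16+y^2},\qquad Y=\frac{5A}{4+\mathrm iy},
$$

and $y=3$ gives $(A_*,Y_*)$. Along this curve,

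$$
\frac{\mathcal A}A=\frac{7\pi y}{2\sqrt{16+y^2}}-\frac{4y\sqrt{16+y^2}}{15}-\frac{50y}{3(16+y^2)}-\frac{\pi d}2 .
$$

At $y=3$, this equals $\frac{21\pi}{10}-6-\frac{\pi d}2=0$, and its derivative is $\frac{56\pi}{125}-2<0$.

At $(A_*,Y_*,0)$, in radial and tangential coordinates for $Y$,

$$
\partial_Y\mathcal Y=\frac23\begin{bmatrix}-6&-4\\4&-3\end{bmatrix},
$$

whose eigenvalues $\nu_1,\nu_2$ have negative real parts. The Schur complement

$$
\nu_0=\partial_A\mathcal A-\partial_Y\mathcal A\,(\partial_Y\mathcal Y)^{-1}\partial_A\mathcal Y
$$

is the derivative of $\mathcal A$ with respect to $A$ along the curve above. Since $A$ increases with $y$, we have $\nu_0<0$.

The implicit function theorem gives a common zero of $\mathcal A$ and $\mathcal Y$ for each small $\sigma$. This zero is a cycle whose period tends to $\pi$. The Jacobian of the return map there is

$$
I+\sigma^2\begin{bmatrix}\sigma^2\partial_A\mathcal A&\sigma^2\partial_Y\mathcal A\\ \partial_A\mathcal Y&\partial_Y\mathcal Y\end{bmatrix}.
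$$

Two of its eigenvalues are $1+\sigma^2(\nu_{1,2}+o(1))$. The determinant of the bracketed matrix shows that the third is $1+\sigma^4(\nu_0+o(1))$. All three lie inside the unit circle for small $\sigma>0$.

**Step v (Asymmetric perturbations).** With $w_i=\lambda_iD_i$, the net flow from $j$ to $i$ is

$$
\tfrac12(w_i+w_j)(p_i-p_j)+\tfrac12(w_j-w_i)|p_i-p_j| .
$$

If $i$ and $j$ are in the same group, the last term is a product of two Lipschitz functions that vanish on the cycle. It is therefore strictly differentiable there, jointly in the state and the rates, with derivative zero. All other pairs of payoffs tie only finitely often per period. Hence Lemma 2 applies to the full system (7), with its parameters adjoined.

The variational equation splits into the symmetric directions and the perturbations that are supported on one group and sum to zero over it. For the latter, each member $i$ of the group satisfies

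$$
\tfrac d{dt}\delta D_i=H(t)\,\delta p_i-h(t)\,\delta D_i,\qquad \tfrac d{dt}\delta p_i=-K_\pm\delta D_i-d\sigma^4\delta p_i.\tag{16}
$$

Here $h=\lambda_i\sum_j[p_j-p_i]_+$ is nonnegative and $O(\sigma^2)$. The coefficient $H$ is the sum of three terms:

- $W_\pm/2$, from the group of $i$;
- $W_+/2$ or $W_-/2$, from the other group;
- $\sigma^6W_\pm$ if $p_0>p_i$, and $W_0$ if $p_0<p_i$.

Thus $H=1+O(\sigma^2)$ in the long phase. It is bounded in the short phase, which lasts $O(\sigma^3)$.

The monodromy matrix of (16) therefore tends to that of a harmonic oscillator of frequency $\sqrt{13/2}$ or $\sqrt{3/2}$ over time $\pi$. Neither frequency is an integer, so for small $\sigma$ the two multipliers are nonreal conjugates. Their product is $\exp(-\int(h+d\sigma^4)\,dt)<1$, so both lie inside the unit circle.

**Step vi (Even $n$ and distinct rates).** For odd $n$, take $N=n-1$. For even $n$, take $N=n-2$ and add a manufacturer $e$ to (7), with $\lambda_e=\sigma^4$ and $K_e=1$, leaving $\alpha$ unchanged. Its constant $D_e^*$ only sets a price intercept. Choose it so negative that $p_e=aD_e^*$ lies below every payoff on the cycle.

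The cycle then extends with $D_e=0$. The variational equation is block triangular, with two new diagonal coefficients, $-\lambda_e\sum_j(p_j-p_e)$ and $-d\sigma^4$. Both are negative.

In either case, the full return map is strictly differentiable at its fixed point, jointly in the state and the parameters. Its state derivative has spectral radius below one. In a suitable norm, it is therefore a contraction of a small ball into itself for all nearby parameters. The resulting orbit has nonnegative demands, because the set of such states is closed and forward invariant and meets the ball.

We may thus perturb the rates to be distinct and keep a stable cycle, which persists under further small perturbations. Remark 1 makes the system a market with affine prices. Finally,

$$
\frac{1+7\sigma^2}{1-7\sigma^2}=1+(14+o(1))\,n^{-1/3},
$$

so $\lambda_R<1+15n^{-1/3}$ when $n$ is large and the perturbation is small. ∎

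### D. Proofs Of Lemma 1 And Theorems 2 And 3

*1) Proof of Lemma 1.* We work with $\mathbf 1^T\zeta=0$ and with $p$ modulo $\mathbf 1$. This loses nothing: for $\varepsilon d>0$, the mean of $p$ obeys a stable linear equation, which has a periodic solution for each periodic $\zeta$.

The energy $E=S_w(p)+\sum_i\int_0^{\zeta_i}G_i$ satisfies

$$
\dot E=\varepsilon\big(Q-2d\,S_w(p)\big),\qquad Q:=G(\zeta)^T\big(\nabla S_{\ell\circ z}(p)+\dot\xi\big).\tag{17}
$$

**Step i (Choice of $\mu$).** Let $\varepsilon=0$. Start the given orbit at $s=0$, $y>0$, and call its energy $E_0$. The section $\Sigma=\{\hat p^T\zeta=0\}$ is transversal to it, since $\hat p^T\hat v=2S_w(\hat p)>0$. Payoffs tie only when $y=0$, so Lemma 2 applies to the $(\zeta,p)$ system. Its variational equation is

$$
\tfrac d{dt}\delta\zeta=H(t)\,\delta p,\qquad \tfrac d{dt}\delta p=-g'(s)K\,\delta\zeta,\qquad K=\operatorname{diag}\Big(\frac{\hat p_i-\mu}{\hat v_i}\Big).\tag{18}
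$$

Here $H(t)=\nabla^2S_w(\pm\hat p)$ is the Laplacian of a complete graph with positive weights.

By homogeneity and (8), $H\hat p$ equals $\hat v$ or $\theta\hat v$. Also, $K\hat v=\hat p-\mu\mathbf 1$. Hence

$$
\mathbb U=\{\hat p^T\delta\zeta=0,\ \hat v^T\delta p=0\}
$$

is invariant under (18). It is also the tangent space of $\Sigma\cap\{E=E_0\}$ at the initial point. The derivative of the return map on that set is thus the restriction $M(\mu)$ of the monodromy matrix to $\mathbb U$.

Neither $\mathbb U$ nor $(s,y)$ depends on $\mu$, so (18) defines $M(\mu)$ as an entire function of $\mu$. The Cauchy–Schwarz inequality gives

$$
\delta\zeta_{i_0}^2=\Big(\sum_{i\ne i_0}\delta\zeta_i\Big)^2\le|\hat v_{i_0}|\sum_{i\ne i_0}\frac{\delta\zeta_i^2}{\hat v_i},
$$

with equality only for multiples of $\hat v$. Thus $\sum_i\delta\zeta_i^2/\hat v_i$ is positive definite on $\{\mathbf 1^T\delta\zeta=\hat p^T\delta\zeta=0\}$. For large real $\mu$, the matrix $K$ is negative definite there, and

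$$
\tfrac d{dt}(\delta\zeta^T\delta p)=\delta p^TH\delta p-g'(s)\,\delta\zeta^TK\delta\zeta>0
$$

along nonzero solutions in $\mathbb U$. No such solution is periodic, so $\det(I-M(\mu))$ is not identically zero. Its zeros are isolated. We fix $\mu$ in the required interval with $I-M$ invertible.

**Step ii (A fixed point).** Use local coordinates $(E,\chi)$ on $\Sigma$, with $\chi\in\mathbb U$ and $\chi=0$ on the given orbit. Start (9) from $(E_0,\chi)$ and $\xi_0\in\mathbb X$, allowing any real $d$. Let $(E_1,\chi_1,\xi_1)$ be the state at the return time near $T$, and put

$$
d_1=\frac{\int Q\,dt}{\int2S_w(p)\,dt}.
$$

These quantities are continuous in $(\chi,\xi_0,d,\varepsilon,\ell)$. By (17), $d_1=d$ implies $E_1=E_0$. A fixed point of

$$
\Psi(\chi,\xi_0,d)=\big(\chi+(I-M)^{-1}(\chi_1-\chi),\ \xi_1,\ d_1\big)
$$

therefore gives a periodic solution of (9).

At $(\varepsilon,\ell)=(0,\bar\ell)$, the map $\Psi$ does not depend on $d$. Its first component depends only on $\chi$ and is $o(|\chi|)$. Choose a small closed ball $\mathbb B$ on which this component has norm at most $|\chi|/2$. Then choose $\bar d>\max|d_1|$ over $\mathbb B\times\mathbb X$.

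For $(\varepsilon,\ell)$ near $(0,\bar\ell)$, the map $\Psi$ sends $\mathbb B\times\mathbb X\times[-\bar d,\bar d]$ into itself. Brouwer's theorem gives a fixed point. The corresponding $\zeta$ is nonconstant, and $x^1$ is positive for small $\varepsilon>0$ because $z$ is bounded.

**Step iii (Positivity of $d$).** As $(\varepsilon,\ell)\to(0,\bar\ell)$, every accumulation point of fixed points is a fixed point of the limiting map. At such a point, $\chi=0$ and $\xi$ is $T$-periodic. Moreover, $z=\zeta=s\hat v$ and $G(\zeta)=-\dot p$ modulo $\mathbf 1$. Integration by parts and (4) give

$$
\int_0^TQ\,dt=\int_0^T\dot s\,S_{\bar\ell\circ\hat v}(y\hat p)\,dt+\int_0^T\mathcal P^2(\xi,b+y\hat p)\,dt .
$$

At each $s$, conservation of energy in (10) shows that $y^2$ on the leftward passage is $1/\theta$ times its value on the rightward passage. The right side therefore equals $\mathcal W$, so $d>0$ at every accumulation point. Compactness gives a uniform bound $d\ge d_0>0$ near $(0,\bar\ell)$. ∎

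*2) Proof of Theorem 2.* We find a square-wave payoff from which population 2 gains energy, approximate it by a mode, and apply Lemma 1. In this proof, $\mathcal V$, $\mathcal S$ and $\mathcal P$ refer to population 2.

**Step i (A square wave).** Since $\mathcal P$ is continuous and linear in $x$, there are $k$ and a vector $p^\circ$ with distinct entries such that $\mathcal P(e_k,p^\circ)>0$. By (4), the solution from $e_k$ under the constant payoff $p^\circ$ increases $\mathcal S$ by some $3\Delta>0$ in some time $\tau>0$.

Choose $h>0$ so small that $\hat p:=p^\circ-he_k$ has distinct entries and $0\le\mathcal S(\cdot,he_k)\le\Delta$ on $\mathbb X$. Under the payoff $he_k$, all solutions tend uniformly to $e_k$.

Consider the periodic payoff that equals $p^\circ$ for time $\tau$ and then $he_k$ for time $L$. For large $L$, every response of period $\tau+L$ begins the first interval near $e_k$. By (4), the integral of $\mathcal P$ is then at least $2\Delta$ over the first interval and at least $-\Delta$ over the second. Every such response therefore satisfies

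$$
\int_0^{\tau+L}\mathcal P\,dt\ge\Delta.\tag{19}
$$

**Step ii (A mode).** Put $\theta=(\tau/L)^2$. Let $w$ be the stationary distribution of the irreducible Markov chain whose rate from $i$ to $j$ is

$$
\theta[\hat p_j-\hat p_i]_++[\hat p_i-\hat p_j]_+ .
$$

Stationarity says exactly that $\theta\nabla S_w(\hat p)+\nabla S_w(-\hat p)=0$.

At $\theta=0$, the unique stationary distribution is $e_{i_0}$. Hence, as $L\to\infty$, we have $w\to e_{i_0}$ and $\hat v_i\to\hat p_i-\hat p_{i_0}>0$ for $i\ne i_0$. Fix $L$ so large that both (8) and (19) hold.

**Step iii (Approximation).** Set

$$
y_0=\frac\tau{\tau+L},\qquad s_0=\frac{\tau y_0}2,\qquad b=p^\circ-y_0\hat p,\qquad g_j(s)=\frac sj+\Big(\frac s{s_0}\Big)^{2j+1}.
$$

Consider the solution of (10) through $(0,y_0)$ with $g=g_j$. The potential $\Gamma_j(s)=\int_0^sg_j$ tends to zero on $[-s_0,s_0]$ and to infinity outside. The turning points $\pm s_j$ thus tend to $\pm s_0$.

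The rightward speed is $(y_0^2-2\Gamma_j(s))^{1/2}$, and the leftward speed is $\sqrt\theta$ times this. By convexity of $\Gamma_j$, the former is at least $y_0(1-|s|/s_j)^{1/2}$. Dominated convergence shows that the two passage times tend to $\tau$ and $\tau/\sqrt\theta=L$.

On these passages, $y$ tends boundedly and almost everywhere to $y_0$ and to $-y_0/\sqrt\theta=y_0-1$, respectively. Thus, with time measured from the left turning point, $b+y\hat p$ tends to the square wave of Step i.

Periodic responses to these payoffs are uniformly Lipschitz. Any sequence of them, with $j\to\infty$, has a subsequence converging uniformly to a periodic response to the square wave. By (19), we can fix $j$ so that the last integral in (11) is at least $\Delta/2$ for every periodic response.

**Step iv (The market).** Take $\bar\ell=\eta(\mathbf 1+\eta\lambda^2)$. For small $\eta>0$, its entries are strictly decreasing with ratio below $R$, and the first term of (11) exceeds $-\Delta/2$. Lemma 1 then applies. Fix a sufficiently small $\varepsilon>0$ and, for a large replacement cost $\beta^2$, set

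$$
\ell=\eta\Big(\mathbf 1+\eta\big(\lambda^2+b/\beta^2\big)\Big),\qquad \lambda^1=\varepsilon\ell,\qquad \beta^1=\frac{\beta^2}{\varepsilon\eta^2}.
$$

Then $\beta^1\lambda^1-\beta^2\lambda^2=b$ modulo $\mathbf 1$, as (9) requires.

As $\beta^2\to\infty$, we have $\ell\to\bar\ell$, so Lemma 1 gives a cycle with $d\ge d_0$. The weight $\bar D$ stays bounded, as do the functions $c_i$ on $[0,\bar D]$, while the gaps $\beta^1(\lambda_i^1-\lambda_{i+1}^1)$ tend to infinity. By Remark 1, the system is a market for large $\beta^2$. ∎

*3) Proof of Theorem 3.* Take

$$
\hat p=(1,3,0),\qquad w=(154,74,329),\qquad \theta=2/7,\qquad g(s)=s .
$$

Then $\hat v=(21,1295,-1316)$ and $\nabla S_w(-\hat p)=(-6,-370,376)=-\theta\hat v$, so this is a mode. Moreover,

$$
2S_{\ell\circ\hat v}(\hat p)=84\ell_1-13160\ell_3,\qquad 2S_{\ell\circ\hat v}(-\hat p)=21\ell_1+16835\ell_2 .
$$

The first factor in (11) is therefore $\frac14(21\bar\ell_1-117845\bar\ell_2-26320\bar\ell_3)$, which is positive for $\bar\ell=(10^4,\tfrac32,1)$. The one-population case of Lemma 1 gives a cycle, and Remark 1 gives a market with affine prices. ∎
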